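\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,nicefrac,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\newcommand{\D}{\mathcal{D}}

\begin{document}

\begin{frontmatter}
\title{Which graphical cakes have connected weighted consensus divisions between two agents?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Austin's moving knife procedure and its weighted version split a circular cake into two connected pieces, so that both agents value each piece at exactly its owner's entitlement.

We determine the graphs for which such a division always exists. The cake is a finite connected graph, the two valuations are non-atomic measures, and the agents may share vertices. A connected weighted consensus division exists for all valuations and all entitlements if and only if the graph has no edge cut of size one or three. In particular, it exists on every 4-edge-connected graph.

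First, we show that a connected weighted proportional division always exists if and only if the graph is bridgeless. Next, we show that a 3-edge-connected graph has a connected weighted consensus division whenever both valuations are uniform on each edge. We then prove the main characterisation. Finally, if valuations are replaced by arbitrary continuous functions, a connected consensus halving always exists if and only if the graph is Eulerian.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Two agents are to share a divisible resource, or cake, to which they have entitlements $t$ and $1-t$. A division is \textbf{weighted proportional} if each agent values their own piece at no less than their entitlement. It is a \textbf{weighted consensus division} if both agents value the first piece at exactly $t$ and the second at exactly $1-t$.

On a circular cake, the stronger requirement can be met with one connected piece per agent. One agent moves two knives around the cake, keeping value $t$ between them, and at some moment the other agent agrees with her. For $t=\nicefrac12$ this is Austin's procedure \cite{Au}. For general $t$ it is the two-measure case of a theorem of Stromquist and Woodall \cite{SW}. The argument rests on two facts. The second agent cannot value all of the first agent's arcs above $t$, nor all of them below $t$; and the first agent can move continuously from any one of her arcs to any other.

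A road, cable or pipe network is better modelled by a graph. For such graphical cakes, Bei, Elkind, Segal-Halevi and Suksompong \cite{BESS} proved that two agents with equal entitlements always have a connected proportional division exactly when the graph is almost bridgeless, meaning that it can be made bridgeless by adding one edge. Envy-freeness on graphs was studied by Yuen and Suksompong \cite{YS} and, without shared vertices, by Igarashi and Zwicker \cite{IZ}. Our starting point is the work of Hanke and Pires \cite{HP}, who asked how few connected pieces a weighted consensus division needs. By transferring the circular result along a tracing of the graph, they obtained at most two pieces per agent on a star, which is sharp, and at most $r+2$ pieces per agent on a connected graph of radius $r$. Transferring it along an Euler tour gives one piece per agent on an Eulerian graph. For weights on vertices rather than edges, Soltan, Yannakakis and Zussman \cite{SYZ} showed that a 3-connected graph splits into two connected parts of essentially equal size which also halve a given weight, up to the weight of one vertex. Their argument rotates a partition into its complement, and so concerns equal shares.

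We decide exactly when one piece per agent is enough, by establishing the two facts above directly on the graph. The first holds on every bridgeless graph. It follows from a symmetric system of weights on pairs of knives, which takes the place of rotation around the circle. The second can fail, but only when there is an edge cut of size three.

Section \ref{setup} describes the space of connected divisions. Our results are for two agents and a finite connected graph whose vertices may be shared.

\begin{itemize}
\item A connected weighted proportional division exists for all valuations and entitlements if and only if there is no edge cut of size one (Section \ref{bridgeless}).
\item A 3-edge-connected cake has a connected division that is exact for one agent, and exact for the other up to half the value of that agent's most valuable edge. It can be made exact for both if the valuations are uniform on each edge (Section \ref{three}).
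\item A connected weighted consensus division exists for all valuations and entitlements if and only if there is no edge cut of size one or three (Section \ref{main}). This is the main result.
\item A connected consensus halving exists for all continuous, not necessarily additive or monotone, preferences if and only if there is no edge cut of odd size (Section \ref{euler}).
\end{itemize}

\noindent The last result shows that, on a graph such as $K_6$, the main theorem cannot follow from a Borsuk--Ulam argument that uses only continuity. We leave open the characterisation for a fixed entitlement $0<t\le\nicefrac13$.

\section{Setup}\label{setup}

We use the model of \cite{BESS,HP}. A \textbf{graphical cake} is a finite connected graph $\Gamma=(V,E)$ with at least one edge, each edge being a copy of the unit interval. Loops and parallel edges are allowed. A \textbf{piece} is a finite, possibly empty, union of non-degenerate closed subintervals of edges. A \textbf{division} is a pair of pieces $(\alpha,\beta)$ that cover $\Gamma$ and have finitely many points in common. Thus a vertex may belong to both pieces. The division is \textbf{connected} if each piece is connected or empty.

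A \textbf{valuation} is a non-atomic Borel probability measure on $\Gamma$. Agent $A$ has valuation $v_A$ and entitlement $t$, and receives $\alpha$. Agent $B$ has valuation $v_B$ and entitlement $1-t$, and receives $\beta$. We assume $0<t<1$, the other cases being trivial.

\begin{definition}
A division $(\alpha,\beta)$ is \textbf{weighted proportional} if $v_A(\alpha)\ge t$ and $v_B(\beta)\ge 1-t$. It is a \textbf{weighted consensus division} if $v_A(\alpha)=v_B(\alpha)=t$.
\end{definition}

For $\emptyset\ne S\subsetneq V$, the set $\delta(S)$ of edges with exactly one end in $S$ is a \textbf{cut}. It is a \textbf{$k$-cut} if it has $k$ edges. The edge of a 1-cut is a \textbf{bridge}, and $\Gamma$ is \textbf{$k$-edge-connected} if all its cuts have at least $k$ edges. We identify a set of edges with the subgraph that it forms. We write $X+f$ and $X-f$ for adding and removing an edge or a set of edges, ignoring orientations. Every edge, including a loop, has two orientations, and $\bar f$ denotes the reverse of an oriented edge $f$.

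\begin{definition}
A \textbf{position} $(X;F)$ consists of a set $X\subseteq E$ and a set $F$ of further edges, each with an orientation. Place a knife inside each edge of $F$. Give agent $A$ the edges of $X$ and the segments from the tails to the knives, and give agent $B$ the rest. The position is \textbf{valid} if this division is connected. Equivalently, $X$ together with the tails of $F$ forms a connected or empty graph, and so does $E-X-F$ together with the heads of $F$.

The set $X$ is \textbf{admissible} if $(X;\emptyset)$ is valid. A valid position $(X;f)$ with one knife is a \textbf{step} from $X$ to $X+f$. A valid position $(X;e,f)=(X;f,e)$ with two knives is a \textbf{square}.
\end{definition}

Moving a knife of a valid position to either end of its edge gives another valid position. A valid position therefore describes a closed cube $[0,1]^F$ of connected divisions. An edge $e$ that is not a bridge also gives two triangles of connected divisions: those in which $\alpha$ is a subinterval of $e$, and those in which $\beta$ is. We call these cubes and triangles \textbf{cells}. Let $\D$ be the space of connected divisions, where the distance from $(\alpha,\beta)$ to $(\alpha',\beta')$ is the length of $\alpha\triangle\alpha'$.

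\begin{remark}\label{cells}
Suppose that, in a connected division, ownership changes at two interior points of one edge. Two consecutive such points bound a component of one piece, and hence that whole piece. Every other connected division comes from a valid position.

So if $\Gamma$ is bridgeless, then $\D$ is the union of finitely many cells and is compact. For any valuation $v$, the function $v(\alpha)$ is continuous on each cell because $v$ has no atoms, and therefore it is continuous on $\D$.
\end{remark}

\subsection{A remark on generic valuations}\label{generic}

Call the pair $(v_A,t)$ \textbf{generic} if $v_A$ is positive on every non-degenerate interval and $v_A(X)\ne t$ for all $X\subseteq E$. Let $\lambda$ be normalised length. Any pair $(v_A,t)$ is approximated by generic pairs $(v_k,t_k)$ with
$$v_k=\left(1-\tfrac1k\right)v_A+\tfrac1k\lambda,\qquad t_k\to t.$$
If $v_A$ is uniform on each edge, then so is $v_k$.

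Suppose that $\Gamma$ is bridgeless and that, for some fixed $\eta\ge0$, there are connected divisions with $v_k(\alpha_k)=t_k$ and $|v_B(\alpha_k)-t_k|\le\eta$. By Remark \ref{cells}, a subsequence converges to a connected division with $v_A(\alpha)=t$ and $|v_B(\alpha)-t|\le\eta$. It is therefore enough to prove statements of this form for generic pairs.

\section{Bridgeless cakes}\label{bridgeless}

On a circle, we can fix one knife and move the other once around the cake. Each placement of the two knives then arises in two ways, depending on which knife is fixed. The next definition keeps this symmetry.

Suppose that every square has a weight $w(X;e,f)\ge0$. For an oriented edge $e$, form a network whose nodes are the subsets of $E-e$, with an arc from $X$ to $X+f$ carrying $w(X;e,f)$ for each square $(X;e,f)$. We call this the \textbf{flow of $e$}.

\begin{definition}
The weighting $w$ is \textbf{reciprocal} if, for every oriented edge $e$, the flow of $e$ is a unit flow from $\emptyset$ to $E-e$. If $E=\{e\}$, there is no condition.
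\end{definition}

Since every arc enlarges its set, such a flow is a convex combination of directed paths from $\emptyset$ to $E-e$. Each of these paths lists the edges of $E-e$ in some order.

\begin{lemma}\label{reciprocal}
Every bridgeless graphical cake has a reciprocal weighting.
\end{lemma}

\begin{proof}
By the ear decomposition of Robbins \cite{R}, every connected bridgeless graph with an edge can be built from a single loop by two operations: subdividing an edge, and adding an edge between two existing vertices, which may coincide. We use induction on this construction. For a single loop there is nothing to prove.

\medskip\noindent\underline{Case (i): subdividing an edge.}
Split an oriented edge $e$ into $e_1$ followed by $e_2$, and let $E$ be the old edge set. Squares with no knife on $e$ keep their weights. Replace each square $(X;e,f)$ by $(X;e_1,f)$ and $(X+e_1;e_2,f)$, both with its weight. Likewise, replace $(X;\bar e,f)$ by $(X;\bar e_2,f)$ and $(X+e_2;\bar e_1,f)$. Finally, give weight $1$ to
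$$(\emptyset;\bar e_1,e_2)\qquad\text{and}\qquad(E-e;e_1,\bar e_2),$$
which are valid because $e$ is not a bridge.

In the flow of any other edge, each arc that added $e$ has become two consecutive arcs. The flow of $e_1$ is the old flow of $e$, followed by a unit arc adding $e_2$. The flow of $e_2$ is a unit arc adding $e_1$, followed by the old flow of $e$. The flows of $\bar e_2$ and $\bar e_1$ arise from that of $\bar e$ in the same way. All are unit flows.

\medskip\noindent\underline{Case (ii): adding an edge $e$ from $u$ to $v$.}
First use Case (i) twice, to create an edge $m$ at $u$ and another edge $n$ at $v$ whose contraction restores the old graph. This gives a graph $\Gamma'$ with a reciprocal weighting. The new graph $\Gamma$ is obtained from $\Gamma'$ by contracting $m$ to $u$, contracting $n$ to $v$, and adding $e$.

For a set $X'$ of edges of $\Gamma'$, put $X=X'-m-n$. Let $X_m$ be $X+e$ if $m\in X'$, and $X$ otherwise. Define $X_n$ similarly. A square $(X';f,g)$ of $\Gamma'$ contributes to the weights in $\Gamma$ as follows.
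\begin{enumerate}[(a)]
\item If neither knife is on $m$ or $n$, it gives half its weight to $(X_m;f,g)$ and half to $(X_n;f,g)$.
\item If $f$ is on $m$ and $g$ is not on $n$, it gives half its weight to $(X;e,g)$ when $n\notin X'$, and to $(X;\bar e,g)$ when $n\in X'$.
\item If $f$ is on $n$ and $g$ is not on $m$, it gives half its weight to $(X;\bar e,g)$ when $m\notin X'$, and to $(X;e,g)$ when $m\in X'$.
\item If the knives are on $m$ and $n$, it contributes nothing.
\end{enumerate}
The positions that receive weight are valid. Contraction keeps both pieces connected. In (a), the edge $e$ goes to an agent whose piece contains one of its ends. In (b), both pieces contain $u$ after the contraction, and the segment of $e$ at $v$ goes to the former owner of $n$. Rule (c) is symmetric to (b).

Consider the flow of an oriented edge $g$ other than $e$ and $\bar e$. Take its flow in $\Gamma'$ and, in each ordering of the edges, delete $n$ and rename $m$ as $e$. This gives a unit flow in $\Gamma$. Deleting $m$ and renaming $n$ gives another. The flow defined by (a)--(c) is the average of these two.

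Now consider the flow of $e$. For $X\subseteq E(\Gamma)-e$, let $c(X)$ be the total weight in $\Gamma'$ of the squares $(X;f,g)$ with $f$ on $m$ and $g$ on $n$, in all orientations. The flows of $m$ and $\bar m$ together have value two. Rule (b) uses the part of them that comes before $n$ is added. This part sends two units out of $\emptyset$ and leaves $c(X)$ at each set $X$. Rule (c) uses the part of the flows of $n$ and $\bar n$ that comes after $m$ is added. Once $m$ is deleted from every set, this part collects the same amount $c(X)$ at $X$ and delivers two units to $E(\Gamma)-e$.

The two parts therefore join into a flow of value two, and halving gives a unit flow. The same argument, with $m$ and $n$ exchanged, applies to $\bar e$.
\end{proof}

\begin{theorem}\label{proportional}
Suppose that $\Gamma$ is bridgeless. For all valuations $v_A,v_B$ and every entitlement $t$, there are connected divisions $(\alpha^-,\beta^-)$ and $(\alpha^+,\beta^+)$ with
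$$v_A(\alpha^-)=v_A(\alpha^+)=t\qquad\text{and}\qquad v_B(\alpha^-)\le t\le v_B(\alpha^+).$$
In particular, $(\alpha^-,\beta^-)$ is a connected weighted proportional division.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1-t$ and subdivide $\Gamma$ so that $v_A(e)\le\varepsilon$ for every edge $e$. This does not change the set of connected divisions. Let $w$ be a reciprocal weighting of the subdivided graph.

For an oriented edge $e$, regard its flow as a random directed path from $\emptyset$ to $E-e$. Let $X_e$ be the first set on this path with $v_A(X_e)\ge t$. It is a corner of a square, so it is admissible, and
\begin{equation}\label{overshoot}
t\le v_A(X_e)\le t+\varepsilon.
\end{equation}
For oriented edges $e$ and $f$, let $K(e,f)$ be the total weight of the squares $(X;e,f)$ with $v_A(X)<t$. Then $K(e,f)=K(f,e)$. The set $X_e$ consists of the edges added while the value is still below $t$. Hence, for any valuation $v$,
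$$\mathbb{E}\,v(X_e)=\sum_f K(e,f)\,v(f).$$
Here and below, sums run over oriented edges. By the symmetry of $K$,
$$\frac12\sum_e v_A(e)\,\mathbb{E}\,v_B(X_e)
=\frac12\sum_{e,f}K(e,f)\,v_A(e)\,v_B(f)
=\frac12\sum_f v_B(f)\,\mathbb{E}\,v_A(X_f).$$
The right-hand side is an average of values $v_A(X_f)$, so it lies in $[t,t+\varepsilon]$. The left-hand side is an average of values $v_B(X_e)$. Among the admissible sets satisfying \eqref{overshoot}, there is therefore one that agent $B$ values at no more than $t+\varepsilon$, and one that agent $B$ values at no less than $t$. Let $\varepsilon\to0$ and apply Remark \ref{cells}.
\end{proof}

The hypothesis is necessary, by an example used for the interval in \cite{BESS}.

\begin{example}
Let $e$ be a bridge and let $t=\nicefrac23$. Let $v_A$ be uniform on $e$, and let $v_B$ be uniform on the middle third of $e$. A connected piece meets $e$ in an interval. If it is worth at least $\nicefrac23$ to agent $A$, then it contains the middle third and leaves agent $B$ with value zero.
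\end{example}

\section{3-edge-connected cakes}\label{three}

To reach consensus, we would like agent $A$ to move from $\alpha^-$ to $\alpha^+$ while keeping her value equal to $t$. We first identify what can prevent this on an arbitrary bridgeless cake.

Until the end of Lemma \ref{twolinks}, assume that $\Gamma$ is bridgeless and that $(v_A,t)$ is generic. Put
$$L=\{(\alpha,\beta)\in\D: v_A(\alpha)=t\}.$$
If the location of each knife is measured by $v_A$, then $v_A(\alpha)$ is affine on every cell. So $L$ meets each cell in a convex polytope, and each vertex of this polytope lies on a step. A \textbf{labelling} is a function on $L$ that is constant on each path component. A set $X\subseteq E$ is \textbf{light} if $v_A(X)<t$, and \textbf{heavy} otherwise.

A \textbf{sweep} from $X$ to $X'$ is a sequence of consecutive steps leading from $X$ to $X'$. Fix a labelling. If $X$ is light and $X'$ is heavy, the sweep passes through exactly one point of $L$, and we give it the label of that point. Otherwise it has no label. Two sweeps with the same start and end are \textbf{equivalent} if they have the same label or are both unlabelled. We will use three properties.
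\begin{enumerate}
\item[(S1)] Placing the same sweep before two sweeps, or after them, does not affect whether they are equivalent.
\item[(S2)] The two sweeps from $X$ to $X+e+f$ along the sides of a square $(X;e,f)$ are equivalent.
\item[(S3)] The two orientations of an edge $e$ give equivalent sweeps from $\emptyset$ to $\{e\}$, and also from $E-e$ to $E$.
\end{enumerate}
The first follows from the definition. The others hold because $L$ meets a square or a triangle in a convex set.

Let $X\ne\emptyset,E$ be admissible, and put $Y=E-X$. A \textbf{contact} is a vertex that belongs to both $X$ and $Y$. The steps out of $X$ are given by the oriented edges $f$ of $Y$ whose tail is a contact and which are of one of two kinds. In a \textbf{leaf step}, the tail has degree one in $Y$. In a \textbf{cycle step}, $f$ lies on a cycle of $Y$.

\begin{lemma}\label{endblock}
Let $g$ be a bridge of the graph $Y$, and let $W$ be the set of vertices of $Y$ on one side of $g$. There is a step out of $X$ whose tail lies in $W$. Its edge is $g$ or has both ends in $W$.
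\end{lemma}

\begin{proof}
Choose a bridge $g'$ of $Y$ with a side $W'\subseteq W$ that is minimal under inclusion. Since $g'$ is not a bridge of $\Gamma$, some edge of $X$ leaves $W'$, so $W'$ contains a contact $x$. By minimality, the subgraph of $Y$ induced on $W'$ has no bridge. If it has no edges, then $W'=\{x\}$ and $g'$ gives a leaf step. Otherwise $x$ lies on a cycle within $W'$, which gives a cycle step.
\end{proof}

If $Y$ has no bridge, every contact is the tail of a cycle step. Also, every oriented edge gives a step out of $\emptyset$. Thus there is a sweep from any admissible set to $E$. Exchanging the agents, there is also one from $\emptyset$ to any admissible set. Hence every step belongs to a sweep from $\emptyset$ to $E$.

\begin{definition}
A \textbf{link} with distinct \textbf{ends} $u$ and $v$ is a set of edges $H$ of one of the following forms:
\begin{enumerate}[(i)]
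\item a single edge from $u$ to $v$;
\item all edges meeting a vertex set $D$, where $u,v\notin D$ and $\delta(D)$ consists of one edge at $u$ and one edge at $v$. We call $D$ the \textbf{interior} of $H$.
\end{enumerate}
A \textbf{frame} for $H$ is a partition $(X,Y)$ of $E-H$ into two connected sets of edges, each containing both vertices $u$ and $v$.
\end{definition}

In a bridgeless graph, both sides of a 2-cut induce connected subgraphs. It follows that $H$ together with a new edge from $u$ to $v$ is connected and bridgeless. Apply Lemma \ref{reciprocal} to this graph and fix one path in the flow of the new edge. It orders and orients the edges of $H$ as $h_1,\dots,h_k$ with the following property. For each $i$, the earlier edges together with $u$ and the tail of $h_i$ form a connected graph, and so do the later edges together with $v$ and the head of $h_i$. (Such orderings are the contiguous oriented labellings of \cite{BESS}.)

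A frame $(X,Y)$ then gives two sweeps from $X$ to $X+H$: the forward sweep $h_1,\dots,h_k$ and the backward sweep $\bar h_k,\dots,\bar h_1$. The frame is \textbf{bad} if they are not equivalent. Note that
\begin{equation}\label{straddle}
\text{if $(X,Y)$ is a bad frame for $H$, then $X$ is light and $X+H$ is heavy.}
\end{equation}

The next proof is a local-to-global argument in the style of Newman's diamond lemma \cite{N}. Topological methods for connected partitions of graphs go back to Lov\'asz \cite{L}.

\begin{lemma}\label{twolinks}
If the labelling is not constant, then there are two edge-disjoint links, each with a bad frame, such that no 2-cut separates two of their ends.
\end{lemma}

\begin{proof}
Every label occurs on a step, and hence on a sweep from $\emptyset$ to $E$. So two such sweeps are inequivalent. Choose a maximal admissible set $X$ from which there are two inequivalent sweeps to $E$, and put $Y=E-X$.

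By maximality and (S1), the label of a sweep from $X$ to $E$ depends only on its first step. Say that two steps out of $X$ \emph{agree} if they give the same label. Not all steps agree. By (S2), two steps $e$ and $f$ agree whenever $(X;e,f)$ is a square. By (S3), we have $|Y|\ge2$.

Recall that two edges of $Y$ that are not bridges are \emph{in series} if they lie on the same cycles of $Y$. For distinct edges, this means that they form a cut of $Y$. It is an equivalence relation, and deleting a class of $m$ edges leaves $m$ components, joined cyclically by those edges. Two cycle steps whose edges are not in series form a square, since deleting both edges leaves $Y$ connected.

We rule out three cases, and find the links in the fourth.

\medskip\noindent\underline{Case (i): $X=\emptyset$.}
The two orientations of an edge agree by (S3). Consider distinct edges $e$ and $f$, oriented away from a common vertex $x$. If they are not in series, they form a square. If they are in series and $x$ has degree two, they again form a square, because deleting $x$ leaves a connected graph. Otherwise there is a third edge at $x$. It is not in series with $e$ and $f$, since no cycle contains all three, and so it agrees with both. As $\Gamma$ is connected, all steps agree, a contradiction.

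\medskip\noindent\underline{Case (ii): $X\ne\emptyset$ and there is a leaf step $e$.}
Any other step $f$ is on a different edge, since $|Y|\ge2$. Delete $e$ and its tail from $Y$. Then delete $f$, together with its tail if $f$ is a leaf step. What remains is connected and contains both heads. So $e$ forms a square with every other step, a contradiction.

\medskip\noindent\underline{Case (iii): $X\ne\emptyset$ and all steps are cycle steps, from at least two series classes.}
Steps in different classes agree. Two steps in the same class both agree with a step in another class. This is again a contradiction.

\medskip\noindent\underline{Case (iv): $X\ne\emptyset$ and all steps are cycle steps, from one series class $\Sigma$.}
No contact meets an edge $g$ of $Y-\Sigma$. If such an edge lay on a cycle of $Y$, it would itself give a step outside $\Sigma$. If it were a bridge, Lemma \ref{endblock}, applied to the side of $g$ away from $\Sigma$, would give one.

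Thus each contact is an isolated vertex after $\Sigma$ is deleted. Since $|Y|\ge2$, this forces $|\Sigma|\ge2$. Let the contacts be $x_1,\dots,x_r$ in cyclic order. Each is the tail of exactly two steps. These two steps form a square, because deleting $x_i$ from $Y$ leaves a connected graph. Hence they agree, and $r\ge2$.

The part of $Y$ between $x_i$ and $x_{i+1}$, with indices modulo $r$, has no other contact. It is therefore a link $H_i$ of $\Gamma$, and $(X,Y-H_i)$ is a frame for it. If this frame is not bad, then the two steps entering $H_i$ from its ends agree. So if at most one of the $r$ frames were bad, all steps would agree. Hence at least two are bad.

Any two contacts are joined by three edge-disjoint paths, two in $Y$ and one in $X$, so no 2-cut separates them.
\end{proof}

\begin{theorem}\label{threeconnected}
Suppose that $\Gamma$ is 3-edge-connected. For all valuations $v_A,v_B$ and every entitlement $t$, there is a connected division with
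$$v_A(\alpha)=t\qquad\text{and}\qquad|v_B(\alpha)-t|\le\tfrac12\max_{e\in E}v_B(e).$$
If both valuations are uniform on each edge, there is a connected weighted consensus division.
\end{theorem}

\begin{proof}
Put $\eta=\frac12\max_e v_B(e)$ for the first statement, and $\eta=0$ for the second. By Section \ref{generic}, we may assume that $(v_A,t)$ is generic.

Suppose that $|v_B(\alpha)-t|>\eta$ throughout $L$. Then the sign of $v_B(\alpha)-t$ is a labelling, and it is not constant by Theorem \ref{proportional}. By Lemma \ref{twolinks}, some link has a bad frame. As there are no 2-cuts, this link is a single edge $e$.

Its forward and backward sweeps meet $L$ in two divisions of opposite signs, so the two values of $v_B(\alpha)$ differ by more than $2\eta$. But the divisions coincide outside $e$, so these values differ by at most $v_B(e)$. If both valuations are uniform on $e$, the values are equal. This contradicts the choice of $\eta$ in each case.
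\end{proof}

\section{Cakes without 1-cuts or 3-cuts}\label{main}

We now show that the two links of Lemma \ref{twolinks} cannot exist when there is no 3-cut. The first task is to show that badness does not depend on the frame.

\begin{lemma}\label{allframes}
Let $\Gamma$ be bridgeless, let $(v_A,t)$ be generic, and fix a labelling. Let $H$ be a link whose ends $u$ and $v$ are joined by three edge-disjoint paths in $E-H$. If one frame for $H$ is bad, then all of them are.
\end{lemma}

\begin{proof}
Say that two frames are \emph{alike} if both or neither are bad.

\medskip\noindent\textbf{Transferring an edge.}
Let $(X,Y)$ and $(X+g,Y-g)$ be frames. The edge $g$ meets both $X$ and $Y-g$. Each end of $g$ belongs to at least one of these sets, because $u$ and $v$ belong to both and $\Gamma$ has no vertex of degree one. So $g$ can be oriented with its tail in $X$ and its head in $Y-g$.

Then $(X+h_1+\dots+h_{i-1};h_i,g)$ is a square for every $i$. By (S1) and (S2), the forward sweep of $H$ followed by $g$ is equivalent to $g$ followed by the forward sweep. The same holds for the backward sweep. By (S1), the two frames are alike.

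\medskip\noindent\textbf{Frames containing a given pair of trails.}
By a \emph{pair} we mean an ordered pair $(P,Q)$ of edge-disjoint trails from $u$ to $v$ in $E-H$. (A trail may repeat vertices, but not edges.) A frame \emph{contains} the pair if $P\subseteq X$ and $Q\subseteq Y$. Every frame contains a pair. Conversely, every pair lies in a frame: as $E-H$ is connected, we can add its remaining edges one at a time, each to a set that it meets.

Fix $(P,Q)$, and let $X^*$ be the component of $E-H-Q$ that contains $P$. A frame $(X,Y)$ containing the pair has $X\subseteq X^*$. Suppose that $X\ne X^*$, and choose an edge $g\in X^*-X$ that meets $X$.

If $g$ lies on a cycle of $Y$, transfer it to $X$. Otherwise $g$ is a bridge of $Y$. It is also a bridge of $Y+H$, since $Q$ keeps $u$ and $v$ on the same side. Apply Lemma \ref{endblock} to the admissible set $X$ and the side of $g$ away from $Q$. This gives a step on an edge outside $Q$ and $H$, and we transfer that edge to $X$.

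In both cases we obtain another frame containing $(P,Q)$. Repeating this, we reach $X=X^*$. Hence all frames containing $(P,Q)$ are alike, and we may speak of pairs being alike.

\medskip\noindent\textbf{Changing the trails.}
Two pairs $(P,Q)$ and $(\widetilde P,Q)$ lie in a common frame, obtained by extending the connected sets $P\cup\widetilde P$ and $Q$. So they are alike, and the same is true when only $Q$ changes. We use such changes to reroute the trails, as in Pym's linkage argument \cite{P}.

Let $R_1,R_2,R_3$ be the three given paths. Write $P$ as an initial segment of $R_a$ followed by a trail $P'$, and $Q$ as an initial segment of $R_b$ followed by a trail $Q'$, where $a\ne b$. At the start, the initial segments may be empty. Let $c$ be the third index, and suppose that $|P'|+|Q'|>0$.

If $R_c$ shares no edge with $P\cup Q$, replace by $R_c$ a trail whose second part is nonempty. Otherwise let $g$ be the first edge of $R_c$ that lies in $P\cup Q$. It belongs to $P'$ or $Q'$, say to $P'$. Replace $P$ by the trail that follows $R_c$ up to the vertex at which $P$ leaves $g$, and then follows the part of $P$ after $g$. This trail is edge-disjoint from $Q$.

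Either operation decreases $|P'|+|Q'|$, so we eventually reach a pair $(R_a,R_b)$. The six pairs of this form are connected to each other by replacing one path at a time. Thus all pairs are alike, and so are all frames.
\end{proof}

The second task is to find two frames that contradict \eqref{straddle}. We use the theorem of Nash-Williams \cite{NW} and Tutte \cite{T}: a graph has two edge-disjoint spanning trees if, for every partition of its vertices into $q$ parts, at least $2(q-1)$ edges join different parts.

\begin{lemma}\label{twotrees}
Suppose that $\Gamma$ has no 1-cut and no 3-cut. Let $H$ and $H'$ be edge-disjoint links such that no 2-cut separates two of their ends. Then $E-H-H'$ can be partitioned into two connected sets, each containing all the ends of $H$ and $H'$.
\end{lemma}

\begin{proof}
Let $U$ be the set of these ends. Given a 2-cut $\delta(D)$ with $D\cap U=\emptyset$, we \emph{reduce} it by deleting $D$ and joining the outer ends of the two cut edges by a new edge. Each cut of the reduced graph extends to a cut of the original graph of the same size, by placing $D$ with one of these outer ends. So the reduced graph still has no 1-cut, no 3-cut, and no 2-cut that separates $U$. Since $D$ induces a connected subgraph, the new edge can be represented by a trail through $D$.

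First reduce the interiors of $H$ and $H'$, if they have any, so that the links become edges $h$ and $h'$. Then reduce 2-cuts for as long as there are any, always deleting the side that avoids $U$. The edges $h$ and $h'$ survive, and we end with a 4-edge-connected graph $K$.

In any partition of the vertices of $K$ into $q\ge2$ parts, at least $2q$ edges join different parts. At least $2(q-1)$ of them remain in $K-h-h'$, which therefore has two edge-disjoint spanning trees.

Undoing the reductions turns these trees into two edge-disjoint connected subsets of $E-H-H'$, each containing $U$. Every edge of $E-H-H'$ can be reached from $U$ without using $H$ or $H'$. We can therefore add the remaining edges one at a time, each to a set that it meets.
\end{proof}

The following theorem supplies the motion of the knives.

\begin{theorem}\label{knives}
Suppose that $\Gamma$ has no 1-cut and no 3-cut, and that $(v_A,t)$ is generic. Then any two connected divisions with $v_A(\alpha)=t$ are joined by a continuous path of connected divisions with $v_A(\alpha)=t$.
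\end{theorem}

\begin{proof}
Label each point of $L$ by its path component, and suppose that this labelling is not constant. Let $H$ and $H'$ be the links given by Lemma \ref{twolinks}.

A cut of the graph $E-H$ that separates the ends of $H$ and has $k$ edges extends to a cut of $\Gamma$ with $k+1$ edges. That cut cannot have size one, two or three, so $k\ge3$. By Menger's theorem, the ends of $H$ are joined by three edge-disjoint paths in $E-H$. By Lemma \ref{allframes}, every frame for $H$ is bad. The same holds for $H'$.

Let $(X_0,Y_0)$ be the partition given by Lemma \ref{twotrees}. Then $(X_0,Y_0+H')$ is a frame for $H$, so $X_0+H$ is heavy by \eqref{straddle}. But $(X_0+H,Y_0)$ is a frame for $H'$, so $X_0+H$ is light by \eqref{straddle}. This is a contradiction.
\end{proof}

\begin{theorem}\label{consensus}
For a connected graphical cake $\Gamma$ and two agents, the following are equivalent.
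\begin{enumerate}[(i)]
\item For all valuations and all entitlements, there is a weighted consensus division in which each agent receives one connected piece.
\item For all valuations, there is such a division with $t=\nicefrac12$.
\item The graph $\Gamma$ has no edge cut of size one or three.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Assume (iii). By Section \ref{generic}, it suffices to prove (i) when $(v_A,t)$ is generic. Theorem \ref{proportional} gives two points of $L$, one with $v_B(\alpha)\le t$ and one with $v_B(\alpha)\ge t$. Theorem \ref{knives} joins them by a path in $L$. By the Intermediate Value Theorem, $v_B(\alpha)=t$ somewhere on this path.

It remains to show that (ii) fails if $\Gamma$ has a cut $\delta(S)$ of size one or three. We show this for any $t$ with $\nicefrac13<t<\nicefrac23$. Let $v_A$ be uniform on the halves of the cut edges nearer to $S$, and let $v_B$ be uniform on the other halves. Suppose that $(\alpha,\beta)$ is a connected weighted consensus division.

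\medskip\noindent\underline{Case (i): the cut is a bridge.}
Ownership must change inside each half of the bridge. By Remark \ref{cells}, one piece is an interval in the interior of the bridge. The other piece is then disconnected.

\medskip\noindent\underline{Case (ii): the cut has three edges.}
Both pieces are worth more than $\nicefrac13$, so neither lies within one edge. By Remark \ref{cells}, ownership changes at most once inside each edge. If $\alpha$ contained one cut edge and $\beta$ contained another, then $\alpha$ would have a fraction $3t-1\in(0,1)$ of each half of the third. This would require two changes of ownership on that edge.

So one piece $\gamma$ contains no whole cut edge. As $\gamma$ is connected, its segments on the cut edges all start from the same side of the cut. Each non-degenerate such segment covers more of the half on that side than of the other half, and there is at least one. Hence $v_A(\gamma)\ne v_B(\gamma)$, a contradiction.
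\end{proof}

Three parallel paths also serve as an obstruction for vertex weights in \cite{SYZ}. Theorem \ref{consensus} shows that, for graphical cakes, 3-cuts and bridges are the only obstructions. Our theorems have a consequence for indivisible edges as well.

\begin{corollary}
Let $\Gamma$ be a connected graph that is 3-edge-connected, or has no 1-cut and no 3-cut. Colour $r\ge1$ of its edges red and the other $b\ge1$ blue. If $0<t<1$ and both $tr$ and $tb$ are integers, then $E$ can be partitioned into two connected subgraphs, one of which has exactly $tr$ red edges and $tb$ blue edges.
\end{corollary}

\begin{proof}
Let $v_A$ be uniform on the red edges and $v_B$ uniform on the blue edges. Theorem \ref{threeconnected} or Theorem \ref{consensus} gives a connected weighted consensus division. Neither piece lies within one edge, so the division comes from a valid position.

If some red edge is split, then so is another, because $tr$ is an integer. Move these two knives, keeping $v_A(\alpha)$ fixed, until one reaches an end of its edge. The division remains connected. Repeat until no red edge is split, and then do the same for the blue edges.
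\end{proof}

\begin{remark}
No cake guarantees a connected division on which three valuations agree. If they are supported on three disjoint intervals inside one edge, then ownership must change three times on that edge, which Remark \ref{cells} excludes.
\end{remark}

\section{Eulerian cakes}\label{euler}

Consensus halving of an interval does not require additive valuations; see Simmons and Su \cite{SS}. We finish by showing that on a graph the distinction changes the answer.

A \textbf{continuous preference} is a real-valued function on pieces that is continuous with respect to the length of the symmetric difference. Given two such functions $u_A$ and $u_B$, a \textbf{consensus halving} is a division with $u_A(\alpha)=u_A(\beta)$ and $u_B(\alpha)=u_B(\beta)$. Recall that a connected graph has an Euler tour if and only if it has no cut of odd size.

\begin{theorem}
A connected graphical cake has a connected consensus halving for every pair of continuous preferences if and only if it is Eulerian.
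\end{theorem}

\begin{proof}
Suppose that $\Gamma$ is Eulerian, and parametrise an Euler tour by an angle $\theta$. For $(a,b,c)\in S^2$, let $\alpha$ be the closure of the part of the tour on which $a+b\cos\theta+c\sin\theta>0$. This defines a continuous map $S^2\to\D$, and antipodal points give the same two pieces in opposite order. By the Borsuk--Ulam theorem, the odd map
$$(a,b,c)\longmapsto\bigl(u_A(\alpha)-u_A(\beta),\;u_B(\alpha)-u_B(\beta)\bigr)$$
has a zero.

Now suppose that $\Gamma$ is not Eulerian. If it has a bridge, the valuations in the proof of Theorem \ref{consensus} give a counterexample. So assume that $\Gamma$ is bridgeless, with a cut $\delta(S)=\{e_1,\dots,e_k\}$ where $k\ge3$ is odd. We construct a continuous map $z$ from $\D$ to the unit circle in $\mathbb{C}$ such that
\begin{equation}\label{odd}
z(\beta,\alpha)=-z(\alpha,\beta).
\end{equation}

Consider first a connected division in which ownership changes at most once inside each $e_j$. Let $s_j\in[0,1]$ be the length of $\alpha\cap e_j$. Put $z_j=\exp(i\pi s_j)$ if the segment belonging to $\alpha$ starts in $S$, and $z_j=\exp(-i\pi s_j)$ if it starts at the other end. The two formulas agree when $s_j$ is $0$ or $1$. Omit one index with the smallest $s_j$ and another with the largest, and let $z$ be the product of the remaining $k-2$ numbers $z_j$.

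This does not depend on how ties are broken. If the same formula applies to all split cut edges, then equal values of $s_j$ give equal values of $z_j$. If both formulas occur on split edges, then each piece meets both sides of the cut, and so contains a whole cut edge. The smallest and largest values are then $0$ and $1$, where the formulas agree.

In the remaining connected divisions, one piece is an interval inside some $e_j$. Put $z=1$ if this piece is $\alpha$, and $z=-1$ if it is $\beta$. Now $z$ is continuous on every cube and constant on every triangle, so it is continuous on $\D$. Exchanging the pieces replaces $s_j$ by $1-s_j$ and $z_j$ by $-z_j$. Since $k-2$ is odd, \eqref{odd} follows.

For $(\alpha,\beta)\in\D$, define $u_A(\alpha)=\operatorname{Re}z(\alpha,\beta)$ and $u_B(\alpha)=\operatorname{Im}z(\alpha,\beta)$. As $\D$ is compact, the Tietze extension theorem extends these functions continuously to all pieces. By \eqref{odd}, a connected consensus halving would have $z=0$, which is impossible.
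\end{proof}

\end{document}
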